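# The Optimal Accuracy of Sketches for Multiple-Set Aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

*Coordinated samples estimate the weight of any subpopulation of keys that is specified by key attributes and by membership in a few sets. Their error grows with the weight of those sets, even when the subpopulation is light. We determine when this is unavoidable.*

*For a fixed number of sets, every membership function, and every profile of weights in the Venn diagram, we give a formula for the smallest error attainable by a mergeable or one-pass summary. With $n$ keys, it is tight up to a constant factor in error and a $\log^2 n$ factor in size. The formula depends on the integer lattices generated by the heavy cells of the diagram, and a single linear sketch attains it for all queries and profiles. If repeated records must be tolerated, the formula changes and coordinated bottom-$k$ sketches are optimal.*

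*We also classify all set expressions. If the membership patterns that an expression rejects are the Boolean points of a lattice, polylogarithmic space suffices to approximate its cardinality. Every other expression needs $\Omega(n)$ bits, even without deletions and with any constant number of passes.*

## 1. Introduction

A collection of sets $A_1,\ldots,A_t$ assigns to each key $i$ a *type* $x(i)\in\{0,1\}^t$, which records the sets that contain it. The keys of one type form a *cell* of the Venn diagram. A multiple-set aggregate is a sum

$$f(J)=\sum_{i\in J}w(i)f(x(i)),$$

where $w(i)$ is the weight of $i$, the function $f$ expresses a membership-based condition, and $J$ is the set of keys that satisfy an attribute-based condition. Unions, intersections and Hamming distances, each restricted to an arbitrary segment of the keys, have this form.

The standard summaries for these queries are coordinated samples [3, 5, 11, 14]. Cohen and Kaplan [6] showed how to use sampled keys that earlier estimators discarded. Their *short combination* (SCS) estimator applies to every predicate, and with bottom-$k$ sketches it samples at a rate of about $k/\max_j w(A_j)$. Their *long combination* (LCS) estimator is tighter, but applies only to selections from a union.

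We ask how much accuracy is available from *any* summary. Three examples show that the answer depends on more than set sizes. In each, heavy cells have weight $W$, light cells have weight $d\ll W$, and the query selects from one light cell.

- **Intersection of nearly disjoint sets.** The cells $10$ and $01$ are heavy and $11$ is light. The variance of sampling, about $dW/k$, cannot be substantially improved [19].
- **Difference of nearly equal sets.** The cell $11$ is heavy and $10$ is light. Subtracting linear sketches of the sets cancels the heavy cell [8], and the variance drops to about $d^2/k$.
- **Intersection of three sets.** The cells $110,101,011$ are heavy and $111$ is light. Adding sketches modulo 2 gives $d^2/k$. If the unselected cell $100$ may also have weight $d$, our lower bound shows that this gain disappears.

**Our contributions.** We determine the optimal error for every $f$ and every profile of cell weights (Theorem 3.1). For types $y,y'$, let $T(y-y')$ be the largest $T$ such that $y-y'$ is an *integer combination* of types whose cells have weight at least $T$. Informally, a summary of size $k$ can tell $y$ from $y'$ on a $k/T(y-y')$ fraction of the keys, and on no more.

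**Optimality of coordinated samples.** Bottom-$k$ sketches are unaffected by repeated records. Among mergeable or one-pass summaries that tolerate repetitions, they are optimal on every profile, and a sum of SCS estimators attains the optimum (Theorem 3.2).

**Predicates with small sketches.** Every set expression can either be counted to small relative error in polylogarithmic space or requires linear space. A lattice condition decides which (Theorem 3.3). With repetitions, the first class shrinks to the unions, which are the expressions supported by the LCS estimator.

**Hiding a key.** The main work is the lower bound. An integer combination has negative coefficients, whereas our data has no deletions. Reductions from two-party communication cannot overcome this, as an example in Section 3 shows. Section 5 develops a multiparty argument that can.

Section 4 gives the estimators, and Sections 6 and 7 complete the lower bounds. Earlier work is discussed in Section 8.

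## 2. Preliminaries

The number $t$ of sets is fixed, and constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $t$. The keys are $[n]$, with $n\ge2$. Weights $w(i)\ge1$ are attributes, available from the key's identifier. We assume $f:\{0,1\}^t\to\mathbb R$ and $f(0)=0$. Random bits are shared and are not charged to the summary.

**Profiles.** A *profile* consists of integers $0\le M_y\le N_y\le n$ for the nonzero types $y$. We put $M_0=\infty$. An *instance* of the profile is a dataset and a set $J$ such that each cell $y\ne0$ has weight at most $N_y$, and its intersection with $J$ has weight at most $M_y$.

**Summaries.** The data arrives as a sequence of *batches*. Each batch is a subset of one $A_j$, and the batches of $A_j$ partition it. In the model *with repetitions* they need only cover it.

A *protocol with message size* $s\ge1$ writes $s$ bits on a blackboard after each batch. These bits may be any function of the batch, the blackboard and the random bits. A $p$-pass protocol goes through the batches $p$ times. The estimate is computed from the final blackboard, the random bits and $J$. The protocol may know $f$, the profile, and which set each batch belongs to. Only $J$ is withheld until the end.

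A streaming algorithm with $s$ bits of memory is such a protocol, since it can write its state. So is a mergeable sketch, since each batch can write its own sketch. The model also covers arbitrary sketches of stored sets when each $A_j$ is a disjoint union of stored sets, such as the traffic of several locations. Our lower bounds use $O(p)$ batches.

**Lattices.** For a set $Z$ of types, $\Lambda(Z)$ is the subgroup of $\mathbb Z^t$ that it generates. The larger lattice $\Lambda^+(Z)$ consists of all integer vectors supported on the union of the supports of the types in $Z$.

## 3. The optimal error

Fix a profile and let $Z_T=\{y\ne0: N_y\ge T\}$. The *level* of a nonzero vector $u\in\mathbb Z^t$ is

$$T(u)=\max\{T\ge1: u\in\Lambda(Z_T)\},$$

or $0$ if there is no such $T$. For an integer $k\ge1$ define

$$R=\max_{y\ne y':\ T(y-y')>k}\ \bigl(f(y)-f(y')\bigr)^2\; m\,\min\Bigl\{m,\frac{T(y-y')}{k}\Bigr\},\qquad m=\min\{M_y,M_{y'}\}. \tag{1}$$

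An empty maximum is $0$. Define $T^+$ and $R^+$ in the same way using $\Lambda^+$.

THEOREM 3.1. *There are constants $c,C>0$, depending only on $t$, such that the following hold for all $n$ and $k$.*

*(a) There is a linear sketch of $O(k\log^2n)$ bits per set that does not depend on $f$, $J$ or the profile. For every $f$ and profile, it supports an estimator whose error on each instance is at most $C\sqrt R$ with probability at least $0.99$.*

*(b) For every $f$ and profile, every one-pass protocol with message size at most $ck$ has error at least $\sqrt R/111$, with probability at least $1/15$, on some instance with unit weights.*

THEOREM 3.2. *With repetitions, Theorem 3.1 holds with $R^+$ in place of $R$, and with coordinated bottom-$O(k)$ sketches in place of the linear sketch.*

Consider the third example of the introduction, with $M=N$ and $d>k$. The heavy types generate the vectors of even coordinate sum. The difference between $111$ and any heavy type, or $0$, is odd and so has level $d$. Hence $R=d^2/k$. Once $100$ is allowed, the difference $111-100=011$ has level $W$, and $R=d\min\{d,W/k\}$.

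Our third theorem concerns cardinalities of set expressions. Here weights are $1$, $J=[n]$, and $f$ is a $\{0,1\}$-valued *predicate*. Let $Z=f^{-1}(0)$. Borrowing a term from constraint satisfaction [4], call $f$ *balanced* if

$$\Lambda(Z)\cap\{0,1\}^t=Z .$$

THEOREM 3.3. *Let $f$ be a predicate and $1\le m\le n$.*

*(a) If $f$ is balanced, the linear sketch with $O(\varepsilon^{-2}\log^2n)$ bits estimates $f([n])$ within a factor $1\pm\varepsilon$, with probability at least $0.99$, on every dataset.*

*(b) If $f$ is not balanced, every $p$-pass protocol that distinguishes $f([n])=0$ from $f([n])=m$ with probability $2/3$ has message size $\Omega(n/(mp^4))$.*

*(c) With repetitions, the one-pass bound $\Omega(n/m)$ holds unless $f$ is the indicator of a union of some of the sets.*

Recording the types of $O(n/m)$ random keys solves the problem in (b). That bound is therefore tight for every constant $p$.

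**Why two parties do not suffice.** Take ten sets, nine of them arranged in a $3\times3$ grid. With each row and each column associate the type consisting of its three sets and the tenth set. Let $f$ reject exactly $0$, the three rows and the first two columns.

The third column is the sum of the rows minus the other columns, so $f$ is not balanced. It is also the only selected type in $\Lambda(Z)$. To see this, note that a lattice point has grid entries $\alpha_a+\beta_b$ and tenth entry $\sum\alpha_a+\sum\beta_b$. Boolean grid entries force one of $\alpha,\beta$ to be constant, and shifting them in opposite directions makes that one zero. The other is then Boolean with sum at most one.

However the records are divided between two parties, they can decide whether $f([n])=0$ with $O(1)$ bits. A few sums over random subsets of keys, modulo the integer $q$ of Section 4.1, detect types outside $\Lambda(Z)$. If there are none, a key is selected exactly when one party holds two of its records in the third column. Yet Theorem 3.3 shows that a streaming algorithm needs $\Omega(n)$ bits.

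## 4. Estimators

Both upper bounds write $f$ as a sum of terms and estimate each term at its own sampling rate.

Let $T_1>\cdots>T_L$ be the distinct positive values of $N_y$, so $L<2^t$. Put $\Lambda_0=\{0\}$ and $\Lambda_l=\Lambda(Z_{T_l})$. With repetitions, use $\Lambda^+$, $T^+$ and $R^+$ instead. Every type that occurs lies in $\Lambda_L$. A type $y\notin\Lambda_{l-1}$ has $N_y\le T_l$, so the keys with types outside $\Lambda_{l-1}$ have total weight at most $2^tT_l$.

Order the types by decreasing $M_y$, breaking ties arbitrarily. The type $0$ comes first. Let $y^{(l)}$ be the first type in the coset $y+\Lambda_l$, and put

$$\varphi_l(y)=f(y^{(l-1)})-f(y^{(l)}).$$

Then $f(y)=\sum_{l=1}^L\varphi_l(y)$ for every type that occurs. The function $\varphi_l$ depends only on $y\bmod\Lambda_{l-1}$ and vanishes on $\Lambda_{l-1}$.

> **Input:** for each $l$, adjusted weights $a_l(i)$ for the keys with $x(i)\notin\Lambda_{l-1}$, and $x(i)\bmod\Lambda_{l-1}$ whenever $a_l(i)>0$.
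> - Call a pair $(l,y)$ *small* if $M_{y^{(l-1)}}<T_l/k$.
> - **Output:** the sum of $a_l(i)\varphi_l(x(i))$ over all $l$ and all such $i\in J$ for which $(l,x(i))$ is not small.

LEMMA 4.1. *Suppose that for each $l$ the $a_l(i)$ are uncorrelated, $\mathrm E[a_l(i)]=w(i)$, and $\mathrm{VAR}[a_l(i)]\le w(i)T_l/k$. Suppose also that $a_l(i)=w(i)$ when $T_l\le k$. Then the mean squared error is at most $16^tR$.*

PROOF. The error is a sum of at most $4^t$ contributions, one for each pair $(l,y)$. By the triangle inequality it suffices to bound the second moment of each by $R$. Assume $M_y\ge1$ and $\varphi_l(y)\ne0$, since otherwise the contribution is zero. Put $m=M_{y^{(l-1)}}$. By the choice of representatives,

$$M_y\le m\le M_{y^{(l)}},\qquad T(y^{(l-1)}-y^{(l)})\ge T_l .$$

If $T_l\le k$, the pair is not small and contributes no error. Let $T_l>k$. A small pair contributes squared error at most $\varphi_l(y)^2m^2$. Any other pair contributes an error with mean zero and variance at most $\varphi_l(y)^2mT_l/k$. In both cases the bound equals $\varphi_l(y)^2m\min\{m,T_l/k\}$, which is at most $R$. □

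Omitting the small pairs is the only source of bias in this estimator.

### 4.1 A linear sketch

Let $\Lambda$ be a lattice generated by types, and let $u\in\{-1,0,1\}^t\setminus\Lambda$. The image of $u$ in the finitely generated abelian group $\mathbb Z^t/\Lambda$ is nonzero, so some positive integer does not divide it. There are finitely many pairs $(\Lambda,u)$. Let $q=q(t)$ be a common multiple of these integers. Two types are then congruent modulo $\Lambda+q\mathbb Z^t$ exactly when they are congruent modulo $\Lambda$.

Put $H=2000\cdot4^tk$ and $\delta=10^{-3}2^{-t}/n$.

> - Draw independent $u(i)\in U[0,1]$. For each *rate* $\rho=2^{-a}$ with $0\le a\le\log_2n$, let $S_\rho=\{i\in[n]:u(i)\le\rho w(i)\}$.
> - For each rate, draw $\lceil8\ln(n/\delta)\rceil$ independent random functions from $[n]$ to $4H$ buckets.
> - The **sketch of a set** $A$ stores, for each rate, function and bucket, the number of keys of $A\cap S_\rho$ in the bucket, modulo $q$.

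The same random choices are used for all sets. The sketch has $O(k\log^2n)$ bits, and sketches of disjoint batches add.

LEMMA 4.2. *Fix a rate $\rho$ and a lattice $\Lambda$ generated by types. Condition on a sample $S_\rho$ with at most $H$ keys whose types are outside $\Lambda$. With probability at least $1-\delta$, the sketches yield $x(i)\bmod\Lambda$ for every $i\in S_\rho$.*

PROOF. The $t$ counters of a bucket hold the sum of the types of its sampled keys. Reduce this sum modulo $\Lambda+q\mathbb Z^t$. In the bucket of $i$ we obtain the class of $x(i)$, unless another sampled key with type outside $\Lambda$ is present. That happens with probability at most $1/4$. By Hoeffding's inequality, a majority vote over the hash functions fails with probability at most $\delta/n$. Take a union bound over $i$. □

PROOF OF THEOREM 3.1(a). Let $\rho_l$ be the smallest rate that is at least $\min\{1,k/T_l\}$. Put

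$$a_l(i)=\frac{w(i)}{\min\{1,\rho_lw(i)\}}\quad\text{for } i\in S_{\rho_l},$$

and $a_l(i)=0$ otherwise. For fixed $l$ these are independent and unbiased. Their variance is at most $w(i)/\rho_l$, and is zero if $\rho_l=1$. Thus Lemma 4.1 applies.

The expected number of keys in $S_{\rho_l}$ with types outside $\Lambda_{l-1}$ is at most $2^{t+1}k$. By Markov's inequality and Lemma 4.2, all the inputs of the estimator are recovered with probability at least $0.998$. By Lemma 4.1, the estimator errs by more than $20\cdot4^t\sqrt R$ with probability at most $1/400$. □

### 4.2 Bottom-k sketches

Give key $i$ the priority rank $u(i)/w(i)$ [12]. Let $r_h(A)$ be the $h$th smallest rank in $A$, or $\infty$ if $|A|<h$. For bottom-$k'$ sketches of a collection $\mathcal S$, put $\tau=\min_{A\in\mathcal S}r_{k'+1}(A)$. The SCS estimator assigns $a(i)=\max\{w(i),1/\tau\}$ to each key of the union with rank below $\tau$, and zero to the others. These adjusted weights are unbiased and uncorrelated [6, Lemmas 4.1 and 4.2]. When $a(i)>0$, the sketches determine which sets of $\mathcal S$ contain $i$.

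PROOF OF THE UPPER BOUND IN THEOREM 3.2. Take $k'=t2^tk+1$. Let $\mathcal S_l$ consist of the sets $A_j$ whose unit vectors are outside $\Lambda_{l-1}$. The class $x(i)\bmod\Lambda_{l-1}$ is precisely the membership of $i$ in these sets. Let $a_l$ be the SCS adjusted weights for $\mathcal S_l$.

Each set in $\mathcal S_l$ has weight at most $2^tT_l$. If $T_l\le k$, the sets are stored in full and $a_l$ is exact.

For the variance bound, first note that $\mathrm E[1/r_{k'}(A)]\le w(A)/(k'-1)$ for every set $A$ (see also [10]). Indeed, the adjusted weights of a bottom-$(k'-1)$ sketch sum to at least $(k'-1)/r_{k'}(A)$, and their sum has mean $w(A)$.

Now fix the ranks of all keys except $i$. Then $i$ is included when its rank is below a threshold $\tau_i\ge\min_{A\in\mathcal S_l}r_{k'}(A\setminus\{i\})$, and in that case $\tau=\tau_i$. Hence

$$\mathrm{VAR}[a_l(i)]\le w(i)\,\mathrm E[1/\tau_i]\le w(i)\sum_{A\in\mathcal S_l}\frac{w(A)}{k'-1}\le\frac{w(i)T_l}{k}.$$

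Lemma 4.1 and Markov's inequality complete the proof. □

## 5. Hiding a key

The idea is visible in the grid example. Suppose that each position of the grid is a batch, and that many ordinary keys occupy a row or one of the first two columns. Insert a new key in *all nine* batches. Row by row, this looks like adding an ordinary key, so the protocol does not notice it. Column by column, it looks like adding a key in the third column and two ordinary keys. We would like to conclude that a key in the third column is not noticed either.

In general the intermediate input is not a legal dataset, but the protocol can still be run on it. The difficulty is that two insertions that are each invisible may be visible together. Lemma 5.2 controls this.

**Layouts and worlds.** A *layout* consists of an ordered set $\mathcal E$ of batches and a set $\mathcal C$ of $\kappa$ *classes*. Each class $c$ has a set $\partial c\subseteq\mathcal E$ of at most $t$ batches. For a set $G$ of classes, write $\partial G=\bigcup_{c\in G}\partial c$.

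There are $\nu$ keys. Choose a uniform *special key* $\theta$. Every other key $i$ independently receives a uniform class $D_i$ and a fair bit $B_i$. Let

$$X_c=\{i\ne\theta: D_i=c,\ B_i=1\}.$$

For $F\subseteq\mathcal E$, *world* $F$ is the random input in which batch $e$ contains all the $X_c$ with $e\in\partial c$, and also contains $\theta$ if $e\in F$.

Fix a deterministic $p$-pass protocol with message size $s$, extended arbitrarily to illegal inputs. Let $\Pi$ be its blackboard after a fixed number of messages. For $K\subseteq\mathcal C$, put

$$Y_K=\bigl(\theta,\ (D_i)_{i\ne\theta},\ (X_c)_{c\in K}\bigr).$$

Let $d_K(F,F')$ be the total variation distance between the laws of $(Y_K,\Pi)$ in worlds $F$ and $F'$. It satisfies the triangle inequality and is nondecreasing in $K$. Set

$$\eta=\sqrt{2\kappa pts/\nu}.$$

The first lemma is the usual direct-sum step from lower bounds for set disjointness [1, 20].

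LEMMA 5.1. *For every class $c$, $\ d_{\mathcal C\setminus\{c\}}(\partial c,\emptyset)\le\eta$.*

PROOF. Consider the experiment with no special key, in which all $\nu$ keys receive a class and a bit. Let $V$ consist of all the $D_i$ and all the $X_{c'}$ with $c'\ne c$.

Given $V$, the message of a batch outside $\partial c$ is determined by the earlier messages. So $\Pi$ takes at most $2^{pts}$ values. The bits $B_i$ with $D_i=c$ are independent given $V$, and therefore

$$\sum_{i=1}^{\nu}\frac1\kappa\, I(B_i;\Pi\mid V,\ D_i=c)\le pts .$$

Condition on $D_i=c$. The cases $B_i=1$ and $B_i=0$ are worlds $\partial c$ and $\emptyset$ with $\theta=i$, and $V$ carries the same information as $Y_{\mathcal C\setminus\{c\}}$. By Pinsker's inequality, the distance between the two cases is at most $\sqrt{2I(B_i;\Pi\mid V,D_i=c)}$. Average over $i$ and use concavity. □

LEMMA 5.2. *Let $\mathcal C=K\sqcup K_1\sqcup K_2$ and $\mathcal E=\mathcal E_1\sqcup\mathcal E_2$, with $\partial K_1\subseteq\mathcal E_1$ and $\partial K_2\subseteq\mathcal E_2$. For $F_1\subseteq\mathcal E_1$, $F_2\subseteq\mathcal E_2$ and $K'\subseteq K_2$,*

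$$d_{K\cup K_1\cup K'}(F_1\cup F_2,\,F_1)\ \le\ d_{K\cup K'}(F_2,\emptyset)+d_K(F_1,\emptyset).$$

The classes $K_1$ are revealed on the left but not on the right. Both of our main applications rely on this.

PROOF. The law of $Y_K$ is the same in all worlds, so we may fix its value and average at the end. Then $U=(X_c)_{c\in K_1}$ is independent of $(X_c)_{c\in K_2}$. Let $V=(X_c)_{c\in K'}$.

The event $\Pi=\pi$ is a conjunction of conditions on individual batches. Let $\alpha,\beta\in\{0,1\}$ indicate whether $\theta$ is inserted in $F_1$ and in $F_2$. It follows that

$$\Pr[\Pi=\pi,\,U=u,\,V=v]=\lambda_\alpha(\pi,u)\,\mu_\beta(\pi,v)$$

for nonnegative functions $\lambda_\alpha,\mu_\beta$. Write $\bar\lambda_\alpha(\pi)$ and $\bar\mu_\beta(\pi)$ for their sums over the second argument. The distance on the left is

$$\sum_{\pi,v}\bar\lambda_1(\mu_0-\mu_1)_+\ \le\ \sum_{\pi,v}\bar\lambda_0(\mu_0-\mu_1)_+\ +\ \sum_\pi(\bar\lambda_1-\bar\lambda_0)_+\,\bar\mu_0 .$$

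Here we used $\bar\lambda_1\le\bar\lambda_0+(\bar\lambda_1-\bar\lambda_0)_+$ and $(\mu_0-\mu_1)_+\le\mu_0$. The last two sums are the two distances on the right. □

LEMMA 5.3. *If the sets $\partial c$, $c\in G$, are pairwise disjoint, then $d_{\mathcal C\setminus G}(\partial G,\emptyset)\le2|G|\eta$.*

PROOF. We use induction on $|G|$, the empty case being trivial. Take $c\in G$, and put $G'=G\setminus\{c\}$ and $K=\mathcal C\setminus G$. Apply Lemma 5.2 with $K_1=\{c\}$, $K_2=G'$, $K'=\emptyset$, $\mathcal E_1=F_1=\partial c$ and $F_2=\partial G'$. This gives

$$d_K(\partial G,\emptyset)\le d_K(\partial G,\partial c)+d_K(\partial c,\emptyset)\le d_K(\partial G',\emptyset)+2d_K(\partial c,\emptyset).$$

Now use monotonicity in $K$, the induction hypothesis and Lemma 5.1. □

**The graph of a relation.** Let $y\ne y'$ be types with $y-y'\in\Lambda(Z)$. Remove their common coordinates to obtain types $\bar y,\bar y'$ with disjoint supports. There are lists $P,Q$ of nonzero types of $Z$, possibly with repeated entries, such that

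$$\bar y+\sum_{\omega\in Q}\omega=\bar y'+\sum_{\omega\in P}\omega. \tag{2}$$

For fixed $t$ there are finitely many triples $(Z,y,y')$, so we may take $|P|+|Q|=O(1)$.

Form a bipartite multigraph whose vertices are the terms on the two sides of (2). For each $j$, equally many terms on each side have coordinate $j$ equal to one. Join them by a perfect matching whose edges are labeled $j$. A vertex $\omega$ then has exactly one edge for each set that contains keys of type $\omega$.

Let $E$ and $E'$ be the edges at $\bar y$ and at $\bar y'$. No edge joins these two vertices.

LEMMA 5.4. *Let $y\ne y'$ be types with $y-y'\in\Lambda(Z)$, or with $y-y'\in\Lambda^+(Z)$ if repetitions are allowed. There are a layout with $\kappa=O(1)$, worlds $E,E'$, a set $\mathcal M$ of classes, and a rule for appending closing batches, such that:*

1. *The closing batches are a function of $Y_{\mathcal M}$, the same in both worlds.*
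2. *With the closing batches, both worlds are legal datasets. The key $\theta$ has type $y$ in world $E$ and type $y'$ in world $E'$. All other keys have types in $Z\cup\{0\}$.*
3. *For every one-pass protocol, the blackboard before the closing batches satisfies $d_{\mathcal M}(E,E')\le2\kappa\eta$.*

PROOF. First suppose there are no repetitions. The batches $\mathcal E$ are the edges of the graph, in any order, and an edge labeled $j$ is a batch of $A_j$. Each vertex of $P\cup Q$ is a class, whose batches are its edges.

For each $e\in E\cup E'$ we add a class $c_e$ with $\partial c_e=\{e\}$, called a *mask*. Write $\mathcal M=\mathcal M_E\sqcup\mathcal M_{E'}$ for the masks. Let $\omega_e\in Z$ be the endpoint of $e$ in $P\cup Q$. The closing batches insert each key of $X_{c_e}$ in the remaining sets of $\omega_e$. They also insert $\theta$ in the sets common to $y$ and $y'$. This gives properties 1 and 2.

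We have $\mathcal E=E\sqcup\partial Q$ and $E'\subseteq\partial Q$. Apply Lemma 5.2 with

$$K=P,\quad K_1=\mathcal M_E,\quad K_2=Q\cup\mathcal M_{E'},\quad K'=\mathcal M_{E'},\quad \mathcal E_1=F_1=E,\quad \mathcal E_2=F_2=\partial Q .$$

Then apply Lemma 5.3 to $Q$ and to $\mathcal M_E$. We obtain

$$d_{\mathcal M}(\mathcal E,E)\le d_{P\cup\mathcal M_{E'}}(\partial Q,\emptyset)+d_P(E,\emptyset)\le2(|Q|+|E|)\eta .$$

Symmetrically, $\mathcal E=E'\sqcup\partial P$ gives $d_{\mathcal M}(\mathcal E,E')\le2(|P|+|E'|)\eta$. Adding the two bounds proves property 3.

With repetitions the construction is simpler. Use one batch of $A_j$ for each coordinate $j$ of $\bar y$, forming $E$, and one for each coordinate of $\bar y'$, forming $E'$. Each batch $e$ has its own class $c_e$ with $\partial c_e=\{e\}$. Since $y-y'\in\Lambda^+(Z)$, some type $\omega_e\in Z$ contains its coordinate.

The closing batches insert *every* key $i\ne\theta$ with $D_i=c_e$ in all the sets of $\omega_e$, and treat $\theta$ as before. They depend only on $Y_\emptyset$, so we take $\mathcal M=\emptyset$. By Lemma 5.3,
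$d_\emptyset(E,E')\le d_\emptyset(E,\emptyset)+d_\emptyset(E',\emptyset)\le2\kappa\eta$. □

## 6. Lower bounds on the error

We prove Theorem 3.1(b). With $T^+$ and $R^+$, the same proof gives the lower bound of Theorem 3.2. We construct a distribution on instances and prove the bound for every deterministic protocol. Averaging then covers randomized protocols.

**The distribution.** Assume $R>0$ and let $y,y'$ attain (1). Write $T=T(y-y')>k$, $m=\min\{M_y,M_{y'}\}$ and $\Delta=|f(y)-f(y')|$. The nonzero types among $y,y'$ belong to $Z_m$, so $m\le T$. Since $1\le s\le ck$, we may assume $k\ge2$. Put

$$b=\min\{m,\lfloor T/k\rfloor\},\qquad r=\min\{\lfloor m/b\rfloor,\lfloor k/2\rfloor\}.$$

Then $b\ge\frac12\min\{m,T/k\}$. Moreover $m/b\le2k$, so $r\ge m/(6b)$. Hence

$$\Delta^2b^2r\ge R/12. \tag{3}$$

Use $k$ disjoint *blocks* of $b$ keys. All keys of a block go into the same batches, so a block acts as one key. Take the layout of Lemma 5.4 for $Z_T,y,y'$.

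Choose distinct random blocks $\theta_1,\ldots,\theta_r$ and fair bits $\beta_1,\ldots,\beta_r$. Treat block $\theta_a$ as the special key of world $E$ if $\beta_a=1$, and of world $E'$ otherwise. The remaining blocks receive classes and bits as in Section 5. Finally, choose independent fair bits $\sigma_1,\ldots,\sigma_r$, and let $J$ be the union of the blocks $\theta_a$ with $\sigma_a=1$.

This is an instance of the profile. A cell of $Z_T$ has at most $kb\le T$ keys. Any other nonzero cell contains only special keys. These number $rb\le m$, have types $y$ or $y'$, and include all of $J$.

**The bits are hidden.** Let the *view* $\mathcal V$ consist of the positions $\theta_a$, the classes of the other blocks, the sets $X_c$ for $c\in\mathcal M$, and the blackboard before the closing batches. The estimate is a function of $(\mathcal V,\sigma)$.

Fix $a$, and condition on the positions and bits of the other special blocks. They become a fixed part of the protocol, and $\theta_a$ is uniform among $\nu=k-r+1\ge k/2$ blocks. By Lemma 5.4, the laws of $\mathcal V$ for $\beta_a=0$ and $\beta_a=1$ are at distance at most $4\kappa\sqrt{\kappa ts/k}$. For small enough $c=c(t)$ this is at most $1/10$. The bound remains true when the conditioning is averaged out.

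Let $\beta'$ be a conditionally independent copy of $\beta$ given $\mathcal V$, and put $\pi_a=\Pr[\beta_a=1\mid\mathcal V]$. The distance just bounded equals $\mathrm E|2\pi_a-1|$. Therefore

$$\Pr[\beta_a\ne\beta'_a]=\tfrac12-\tfrac12\mathrm E(2\pi_a-1)^2\ge0.45 .$$

The Hamming distance $h$ between $\beta$ and $\beta'$ is at most $r$ and has mean at least $0.45r$. So $h\ge r/4$ with probability at least $4/15$.

**Hidden bits cause error.** Given $\beta,\beta'$ with $h\ge1$, the sum $S=\sum_a\sigma_a(\beta_a-\beta'_a)$ is an integer shift of a binomial variable with parameters $h$ and $1/2$. Each of its values has probability at most $\min\{1/2,\,0.8/\sqrt h\}$. The interval $|S|<\sqrt h/8$ contains one integer if $h\le16$, and at most $\sqrt h/4+1$ integers otherwise. In both cases it has probability at most $1/2$.

Thus $|S|\ge\sqrt r/16$ with probability at least $2/15$. The correct answers for $\beta$ and $\beta'$ differ by $\Delta b|S|$. On this event, the estimate is at distance at least $\Delta b\sqrt r/32$ from one of them.

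The triples $(\mathcal V,\sigma,\beta)$ and $(\mathcal V,\sigma,\beta')$ have the same law. So the actual error is at least $\Delta b\sqrt r/32$ with probability at least $1/15$. By (3), this quantity is at least $\sqrt R/111$. □

## 7. Predicates with small sketches

The masks of Lemma 5.4 work because they are completed only after all the other batches. In a second pass the protocol has already seen the closing batches. We replace the masks by copies of the whole relation, one for each pass.

LEMMA 7.1. *Let $z\in\Lambda(Z)$ be a nonzero type and let $p\ge1$. There are a layout with $\kappa=O(p)$ and a world $E$ with the following properties. Worlds $E$ and $\emptyset$ are legal datasets without repetitions, in which $\theta$ has type $z$ and $0$ respectively, and all other keys have types in $Z\cup\{0\}$. The final blackboard of every $p$-pass protocol satisfies $d_\emptyset(E,\emptyset)\le2\kappa\eta$.*

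PROOF. Take the graph of (2) for $y=z$ and $y'=0$, and put $\ell=|P|+|Q|$. Make $p$ copies of the graph that share the edges $E$. In copy $a$, let $I_a$ be the other edges and let $P_a,Q_a$ be the classes. The batches of a class are its edges. Thus $\kappa=p\ell$, and

$$\partial P_a=I_a\cup E,\qquad \partial Q_a=I_a .$$

Within each $P_a$ and each $Q_a$, the classes have disjoint sets of batches. Order the batches as $I_1,\ldots,I_p,E$. The claims about types follow from the construction of the graph.

Let $\mathcal C_a$ be the classes of the first $a$ copies, with $\mathcal C_0=\emptyset$. Let $\gamma_g(a)$ be $d_{\mathcal C_a}(E,\emptyset)$ for the blackboard after $g$ passes, so that $\gamma_0(a)=0$. We claim that for $1\le a,g\le p$,

$$\gamma_g(a-1)\le2\ell\eta+\gamma_{g-1}(a). \tag{4}$$

Iterating (4) gives $\gamma_p(0)\le2p\ell\eta$, as required.

To prove (4), stop the blackboard just after the batches $I_a$ in pass $g$. Apply Lemma 5.2 with

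$$K=\mathcal C_{a-1}\cup P_a,\quad K_1=\mathcal C\setminus\mathcal C_a,\quad K_2=Q_a,\quad K'=\emptyset,\quad \mathcal E_2=F_2=I_a,\quad F_1=E .$$

It gives

$$d_{\mathcal C\setminus Q_a}(I_a\cup E,E)\le d_K(I_a,\emptyset)+d_K(E,\emptyset).$$

The first term on the right is at most $2|Q|\eta$ by Lemma 5.3. In worlds $E$ and $\emptyset$, the contents of $I_1,\ldots,I_a$ are the same function of $Y_{\mathcal C_a}$. The messages written so far in pass $g$ can therefore be computed from $Y_{\mathcal C_a}$ and the first $g-1$ passes. So the second term is at most $\gamma_{g-1}(a)$.

In worlds $I_a\cup E$ and $E$, the remaining batches $I_{a+1},\ldots,I_p,E$ are the same function of $Y_{\mathcal C\setminus Q_a}$. Completing pass $g$ therefore does not increase the left side. At the end of that pass we have

$$d_{\mathcal C_{a-1}}(I_a\cup E,E)\le2|Q|\eta+\gamma_{g-1}(a).$$

Lemma 5.3, applied to $P_a$, gives $d_{\mathcal C_{a-1}}(I_a\cup E,\emptyset)\le2|P|\eta$. The triangle inequality yields (4). □

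PROOF OF THEOREM 3.3. **(b)** Choose $z\in\Lambda(Z)$ with $f(z)=1$. Apply Lemma 7.1 to $\nu=\lfloor n/m\rfloor$ blocks of $m$ keys. The answer is $m$ in world $E$ and $0$ in world $\emptyset$. For some fixing of its random bits, a successful protocol has $d_\emptyset(E,\emptyset)\ge1/3$. Thus $2\kappa\eta\ge1/3$, which gives

$$s\ge\frac{\nu}{72\kappa^3pt}=\Omega\Bigl(\frac{n}{mp^4}\Bigr).$$

**(c)** If $\Lambda^+(Z)\cap\{0,1\}^t=Z$, then $f$ is the indicator of a union, possibly empty. Otherwise some selected type $z$ lies in $\Lambda^+(Z)$. Argue as in (b), using Lemma 5.4 with $y=z$ and $y'=0$.

**(a)** The selected keys are exactly those with types outside $\Lambda(Z)$. Let $v$ be their number, and let $v_\rho$ be their number in $S_\rho$. We use the usual search for a sampling rate [14]. Scan the rates in increasing order, computing $v_\rho$ by Lemma 4.2. Stop when $v_\rho\ge k/2$ or $\rho=1$, and output $v_\rho/\rho$.

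Let $\rho^*$ be the largest rate with $\rho^*v\le2k$. The samples are nested. By Markov's inequality and Lemma 4.2, all $v_\rho$ with $\rho\le\rho^*$ are computed correctly with probability at least $0.998$. If $\rho^*<1$ then $\rho^*v>k$, and $v_{\rho^*}\ge k/2$ except with probability $4/k$.

Next apply Markov's inequality to the largest rate with $\rho v<k/1000$, if there is one. With probability at least $0.998$, no such rate has $v_\rho\ge k/2$.

When all these events hold, the scan stops either at $\rho=1$ with the exact answer, or at one of at most 11 rates with $k/1000\le\rho v\le2k$. By Chebyshev's inequality, each of these has relative error above $\varepsilon$ with probability at most $1000/(\varepsilon^2k)$. So $k=O(\varepsilon^{-2})$ suffices. □

## 8. Related work

**Coordinated samples.** Sample-based estimators for set expressions appear in [3, 5, 6, 11, 13, 14]. The space they use for a given relative error grows with the ratio between the weight of the relevant sets and the answer. Ganguly, Garofalakis and Rastogi [13] showed that this dependence is necessary for intersection and difference. Pagh, Stöckel and Woodruff [19] proved tight bounds for intersection, including the dependence on accuracy. These lower bounds hold for arbitrary summaries of whole sets, but concern particular expressions. We are not aware of an earlier bound that is tight for every expression or every Venn profile.

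The decomposition in Section 4 follows the principle of estimators for monotone sampling [7]: information that becomes available at a lower sampling rate is used as a correction.

**Linear sketches.** Cancellation is the basis of sketches for Hamming distance [8], and Wang [21] counts nonzero coordinates over finite fields. Our sketch is built from standard parts, namely geometric subsampling and hashed counters [9]. Theorem 3.3(a) is a direct extension of those methods. What we add is the choice of lattices at query time and the proof that this choice is optimal.

Algorithms for long streams with deletions, or with modular updates, can be converted to linear sketches [15, 18]. Those conversions do not apply when each record is inserted once. Kallaugher and Price [17] show that the equivalence can fail on restricted streams.

**Zero-one laws.** The closest work is that of Braverman, Chestnut, Woodruff and Yang [2], who classify nearly all functions of a single frequency vector. They also record that a function with a nontrivial zero is tractable only if it is periodic, which is the one-dimensional counterpart of balance.

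Their ShortLinearCombination problem asks to detect a frequency that is an integer combination of the other frequencies, and their lower bound depends on the length of the combination. It is posed for scalar frequencies of either sign. Here the frequencies are Boolean vectors, and negative coefficients cannot be realized by deletions. The balance condition itself comes from work of Chen, Jansen and Pieterse [4] on sparsifying constraint satisfaction problems.

**Information complexity.** Lemma 5.1 and the factorization used in Lemma 5.2 come from the study of set disjointness [1, 20]. Lemma 5.2 is an asymmetric variant of the cut-and-paste argument of [1]. The use of a random subset to turn hidden bits into a square-root error is familiar from one-way bounds for Hamming distance [16]. The new steps are the graph of a relation, the masks, and the recursion over passes.

## 9. Conclusion

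The accuracy of mergeable and one-pass summaries for multiple-set aggregates is governed by the lattices that the heavy cells generate. Keys inside such a lattice can be cancelled, and differences inside it can only be sampled. Formula (1) expresses this for every membership function and profile. With repeated records no cancellation is possible, and coordinated bottom-$k$ sketches are optimal. Without them, a linear sketch can be better by an unbounded factor.

The results have three limits. The constants grow at least exponentially with $t$. The estimator uses the profile, although the sketch does not, and the lower bound of Theorem 3.1 is for the worst $J$ consistent with that profile. Finally, the lower bounds split each set into a bounded number of batches. They leave open whether a sketch that is neither mergeable nor computable in one pass can do better on some profile.
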